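# Tight Bounds for Maintaining a Clustering under Center Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maintain an assignment of at most $n$ points to $c$-approximately nearest centers, when both the points and the at most $k$ centers are inserted and deleted online. This task is the main data structure problem in the dynamic Euclidean $k$-means algorithm of Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou. They solve it with $c=O(\epsilon^{-3})$ and update time $\tilde O(2^{\epsilon d})$ in dimension $d$.

For $c\ge2$, we show that the optimal amortized number of clusters altered per update is $k^{\Theta(1/(c\log c))}$, up to factors polylogarithmic in $n,k,c$ and the aspect ratio. The lower bound is unconditional and holds in Euclidean dimension $O(\log k)$. The upper bound holds in every metric space, but does not bound running time.

For fixed $\epsilon$, we also show that the best ratio achievable in real-RAM time $\tilde O(2^{\epsilon d})$ is $\Theta(1/\epsilon)$, when points have real weights and every cluster's weight is stored explicitly.

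The barrier on the number of changes disappears if points are unweighted and only cluster sizes are reported. In every metric space, the exact sizes of some $(7+\delta)$-approximate assignment can be maintained with polylogarithmically many amortized changes, for any fixed $\delta>0$.

## 1 Introduction

Most center-based clustering algorithms repeatedly assign points to nearby centers and summarize the resulting clusters. Given a point set $X$ and a center set $S$, call $\sigma:X\to S$ a *$c$-assignment* if
$$\operatorname{dist}(x,\sigma(x))\le c\cdot \operatorname{dist}(x,S)\qquad\text{for all }x\in X.$$
The *cluster* of $s$ is $\sigma^{-1}(s)$, which is empty for $s\notin S$. We consider insertions and deletions in both $X$ and $S$, with $|X|\le n$ and $|S|\le k$ throughout.

One center update can force $\Omega(n)$ points to change clusters. Bhattacharya et al. [BCF+25] overcome this by moving whole buckets of points at once. On the grid $[\Delta]^d$, their structure maintains an $O(\epsilon^{-3})$-assignment, together with the weight of every cluster, in time $2^{\epsilon d}\operatorname{poly}(d\log\Delta)$ per update [BCF+25, Lemma 3.4 and Section 10.3]. Both main subroutines of their $k$-means algorithm rest on this structure. Could it have a constant ratio and polylogarithmic update time in dimension $O(\log k)$?

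We approach this question through *cluster recourse*: the number of centers whose cluster changes, as a set, during an update. Moving any number of points between two clusters costs only two. We determine the optimal exponent up to a constant factor.

**Theorem 1.1 (Cluster Recourse).** *Let $c\ge2$.*

1. *Every randomized online algorithm that maintains a $c$-assignment has expected amortized cluster recourse $\Omega\big(k^{1/(8c\ln(17c))}\big)$ on some update sequence. This holds against an oblivious adversary, in Euclidean dimension $O(\log k)$, with $n\le k$.*
2. *In every metric space of aspect ratio $\Delta$, a deterministic online algorithm, with no bound on its running time, maintains a $c$-assignment with amortized cluster recourse*
$$k^{O(1/(c\log c))}\cdot O\big(\log^2 n\,\log k\,\log(c\Delta)\big).$$

For this measure, high-dimensional Euclidean space is therefore as hard as a general metric, up to the constant in the exponent. When $n,\Delta\le\operatorname{poly}(k)$, the best ratio compatible with polylogarithmic cluster recourse has order $\log k/(\log\log k)^2$.

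Our lower bound also limits running time. In the parameters of [BCF+25], we match it with an efficient structure.

**Theorem 1.2 (Update Time).** *Fix $\epsilon\in(0,1)$. Consider explicitly maintaining the cluster weights of a $c$-assignment of real-weighted points in $[\Delta]^d$, for all $d$ and $\Delta$, in real-RAM update time $2^{\epsilon d}\operatorname{poly}(d\log\Delta)$.*

1. *This requires $c\ge1/(3\epsilon)$, even if the time is expected and amortized.*
2. *It is possible with $c=O(1/\epsilon)$ and worst-case update time. The structure works against an adaptive adversary and succeeds with probability $1-1/\operatorname{poly}(\Delta^d)$.*

Part 1 uses $O(n)$-bit weights, whose sums identify the clusters. It also holds for unweighted points if the assignment is stored in lists of buckets, as in [BCF+25] (Corollary 3.2). Our last result shows that the argument needs some such condition.

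**Theorem 1.3 (Cluster Sizes).** *Let $\delta\in(0,1)$, and let the points be unweighted. In every metric space of aspect ratio $\Delta$, a deterministic online algorithm maintains integers $(w(s))_{s\in S}$ with the following guarantees.*

1. *At every time, some $(7+\delta)$-assignment has exactly $w(s)$ points in the cluster of each $s$.*
2. *The amortized number of entries of $w$ changed per update is $O(\delta^{-1}\log\Delta\log^2 n)$.*

Thus exact sizes can be kept stable even on inputs where every online choice of assignments realizing them alters polynomially many clusters per update.

Theorem 1.3 bounds changes and not running time. Our lower bounds concern the assignment problem, in which the adversary chooses the centers. They do not give a lower bound for maintaining only the centers of a $k$-means solution.

### 1.1 Technical Contributions

**Dilating the Clusters.** A new center forces $x$ out of its cluster if it lands at distance less than $\operatorname{dist}(x,\sigma(x))/c$ from $x$. The locations that disturb a cluster therefore include a dilated copy of that cluster, about its own center. Dilation increases volume by $e^{\Omega(d/c)}$, whatever the shape of the cluster. A random insertion consequently disturbs that many clusters in expectation.

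**Gaining a Logarithm in the Exponent.** A natural upper bound uses a partition in which every small ball meets few cells. For $k$-point metrics, with ratio $c$ between cell diameter and ball radius, such partitions can require $k^{\Omega(1/c)}$ intersections [Fil24].

We get below this bound because a point at distance $r$ from $S$ may use a cell of any radius between roughly $r$ and $cr$. At one of these $\Theta(\log c)$ scales, the number of nearby centers grows by only $k^{O(1/\log c)}$. To make this dynamic, we replace the centers by a short log of locations, which limits the number of cells that each rebuild creates.

**Postponing Changes to the Sizes.** An update may take a few points from each of many clusters. We leave their reported sizes unchanged, subtract the total from a few nearby clusters, and record the discrepancy as debts. Cycles of debts can be canceled without changing the output, so the debt graph stays a forest. A divide-and-conquer argument over time then shows that few debts ever have to be settled.

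### 1.2 Related Work

Sparse partitions were introduced in [JLN+05], and their computational version, consistent hashing, in [CJK+22]. Filtser [Fil24] proves that a Euclidean partition with gap $\Gamma$ has a ball meeting $(1+1/(2\Gamma))^d$ cells. Section 3 adapts his volume argument to clusters whose radii the algorithm chooses.

Section 4 uses the exponential shifts of [MPX13], in the capped form of [Fil24], and the logarithmic method [BS80]. Gaining a logarithm from the choice of scale appears in work on 0-extension [FHRT03].

Section 5 uses cycle canceling, a standard way to obtain the sparse supports used in assignment rounding [LST90]. Section 6 uses the coloring argument of [BCF+25]. Lattice-based hashing was studied in [AI06], and nested sparse partitions in [BDR+12].

Consistent clustering [LV17] counts changes to centers that the algorithm chooses. Closer to our setting, Allen et al. [ABIL17] show that exact planar Voronoi diagrams need $\Theta(\sqrt k)$ amortized structural changes per site insertion. We know of no earlier lower bound for the structure of [BCF+25] at large constant ratios.

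## 2 Notations and Preliminaries

**Parameters and Assumptions.** Both $X$ and $S$ start empty, and $S$ is nonempty whenever $X$ is. We assume $n,k,\Delta\ge2$. In general metrics, all nonzero distances lie in $[1,\Delta]$. We write $T$ for the number of updates.

**Notations.** Balls $\operatorname{Ball}(x,r)$ are closed, and $\log$ has base two.

We use the following standard augmenting-path bound twice. See [GKS14] for arguments of this kind.

**Lemma 2.1 (Placement).** *Consider at most $n$ items and bins of capacity $\kappa$. Each item has a list of bins. Suppose that $\kappa|N(F)|\ge2|F|$ for every set $F$ of items, where $N(F)$ is the union of their lists. Some items are already placed within the capacities, possibly in bins outside their lists. Then any unplaced item can be added using at most $1+\log n$ moves, each of which puts an item in a bin on its list.*

*Proof.* Let $q$ be unplaced, and put $F_{-1}=\emptyset$ and $F_0=\{q\}$. While all bins in $N(F_t)$ are full, let $F_{t+1}$ consist of $q$ and their occupants. These sets are nested and $|F_{t+1}|\ge2|F_t|$, so the process stops at some $t\le\log n$.

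A nonfull bin in $N(F_t)$ is on the list of an item in $F_t\setminus F_{t-1}$. Move that item there. If $t>0$, this frees a place in a bin of $N(F_{t-1})\setminus N(F_{t-2})$. Continue until $q$ is placed. ∎

**Organization.** Section 3 proves both lower bounds. Section 4 completes the proof of Theorem 1.1, Section 5 proves Theorem 1.3, and Section 6 completes the proof of Theorem 1.2.

## 3 The Lower Bound

**Construction.** Fix $c\ge1$ and an integer $d\ge1$. Put
$$h=\lceil3c\sqrt d\rceil,\qquad R=(16c+1)h,\qquad \beta=\Big(1+\frac1{3c}\Big)^d.$$
Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Let
$$X=\{x\in\mathbb Z^d:\|x\|\le R\},\qquad S_0=\{(x,h):x\in X\}.$$
A *random probe* $s$ is obtained by drawing $y$ uniformly from the ball of radius $R+h$ about the origin in $\mathbb R^d$, and rounding it to a nearest point of $\mathbb Z^d$.

We have $R\le68c^2\sqrt d$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Packing unit cubes around the points of $X$ gives $|X|\le(284c^2)^d$. Hence
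$$|X|+1\le(17c)^{2d}.\tag{1}$$

**Lemma 3.1 (A Probe Disturbs Many Clusters).** *Let $\sigma:X\to S_0$ be any $c$-assignment, and let $s$ be a random probe. In expectation, at least $\beta$ clusters contain a point $x$ with $c\|x-s\|<\|x-\sigma(x)\|$.*

*Proof.* Consider a cluster $C$ with center $(p,h)$. Let $U_C\subset\mathbb R^d$ be the union of the unit cubes centered at its points, and define
$$U'_C=\Big\{v+\frac{v-p}{2c}:v\in U_C\Big\}.$$
Then $\operatorname{vol}(U'_C)=(1+\frac1{2c})^d|C|$.

Take $y=v+(v-p)/(2c)$, where $v$ lies in the cube of $x\in C$. Put $D=\|x-\sigma(x)\|$. Since $\operatorname{dist}(x,S_0)=h$, we have $h\le D\le ch$. Also,
$$\|y-x\|\le\frac{\sqrt d}2+\frac{D+\sqrt d/2}{2c}\le\frac D{2c}+\frac{3\sqrt d}4.$$
The right side is at most $h$, so $U'_C$ lies in the ball from which the probe is drawn. If $s$ is the rounding of $y$, then
$$c\|x-s\|\le\frac D2+\frac{5c\sqrt d}4<D.$$
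Thus $C$ is counted whenever $y\in U'_C$.

The cubes around $X$ cover the ball of radius $R-h$. Summing over the clusters, the expectation is at least
$$\Big(1+\frac1{2c}\Big)^d\Big(\frac{R-h}{R+h}\Big)^d=\Big(\frac{8c+4}{8c+1}\Big)^d\ge\beta.\qquad∎$$

*Proof of Theorem 1.1(1).* Insert $S_0$ and then $X$. Next perform at least $|X|$ rounds, each of which inserts and deletes an independent random probe.

The assignment before a round is independent of that round's probe. Every cluster counted by Lemma 3.1 must lose a point when the probe is inserted. The expected amortized cluster recourse is therefore at least $\beta/4$.

By (1), we may take $d=\lfloor\ln k/(2\ln(17c))\rfloor$. If this is zero, the claimed bound is trivial. Otherwise, $\beta\ge e^{d/(4c)}$ gives the theorem. ∎

The same proof allows the algorithm to be incorrect after each update with probability $p\le1/(4k)$. Each probe then alters at least $(1-p)\beta-pk\ge\beta/2$ clusters in expectation.

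**Corollary 3.2 (Update Time).** *On these sequences, an algorithm needs expected amortized update time $\Omega(\beta)$ in either of the following cases.*

1. *It stores a $c$-assignment in which each cluster is read by following pointers from its center, and the readings of distinct clusters visit disjoint memory words.*
2. *It explicitly stores the cluster weights of some $c$-assignment, where the $i$-th point has weight $1+2^{-i}$.*

*Proof.* In the first case, altering a cluster requires a write to a word that its old reading visited. In the second case, all subset sums are distinct. The stored weights thus determine the assignment, and a weight changes whenever its cluster does. ∎

The buckets of [BCF+25, Lemma 3.4] fit the first case once each center keeps a list of its buckets, which adds constant overhead.

*Proof of Theorem 1.2(1).* After translation, the instance lies in $[\Delta]^{d+1}$ with $\Delta=O(c^2\sqrt d)$. Letting $d\to\infty$ in Corollary 3.2 gives $1+1/(3c)\le2^\epsilon\le1+\epsilon$. ∎

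## 4 Optimal Cluster Recourse in General Metrics

**Roadmap.** We construct a static partition in Section 4.1, maintain it in Section 4.2, and analyze the algorithm in Section 4.3.

For $c<192$, the trivial bound $k+1$ proves Theorem 1.1(2). Otherwise, let $J\ge1$ be the largest integer with $24\cdot8^J\le c$, and put
$$\gamma=2\cdot8^J,\qquad G=(2k)^{1/J},\qquad K=\lceil\log_8(\gamma\Delta)\rceil(\lfloor\log n\rfloor+1).$$
A location $a$ *covers* a point $x$ if $\operatorname{dist}(x,a)\le2\operatorname{dist}(x,S)$.

### 4.1 A Partition with Variable Scales

**Lemma 4.1 (Static Partition).** *Let $Y\subseteq X\setminus S$. Let $A$ be a list of at most $2k$ locations, called anchors, such that every point of $Y$ is covered by an anchor. Then $Y$ has a partition into at most $K|A|$ cells, where each cell $C$ has a pivot $z_C$ and a scale $R_C$, such that:*

1. *Every $x\in C$ satisfies $\operatorname{dist}(x,z_C)\le3R_C$ and $2\operatorname{dist}(x,S)\le R_C\le\gamma\operatorname{dist}(x,S)$.*
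2. *For every location $u$, at most $4KG^{4/\gamma}$ cells satisfy $\operatorname{dist}(u,C)\le R_C/\gamma$.*

*Proof.* **Choosing scales.** Let $a(y,R)$ be the number of anchors in $\operatorname{Ball}(y,R)$, counted with multiplicity. For $y\in Y$, let $R_0$ be the least power of $8$ that is at least $2\operatorname{dist}(y,S)$. Then $a(y,R_0)\ge1$ and $a(y,8^JR_0)\le2k$. So some $R\in\{R_0,8R_0,\dots,8^{J-1}R_0\}$ satisfies
$$a(y,8R)\le G\cdot a(y,R).\tag{2}$$
Give $y$ this scale. It obeys the bounds in Item 1, and at most $\lceil\log_8(\gamma\Delta)\rceil$ scales occur. We treat the set $Y_R$ of points of each scale $R$ separately. Put $\rho=R/\gamma\le R/16$.

**Choosing pivots.** Let $N\subseteq Y_R$ be maximal with pairwise distances greater than $2R$. The balls of radius $R$ about its points are disjoint, and each contains an anchor. Hence $|N|\le|A|$.

For $y\in Y_R$, let $N_y=N\cap\operatorname{Ball}(y,3R+2\rho)$. Choose $z\in N_y$ minimizing $a(z,R)$. The balls of radius $R$ about the points of $N_y$ all lie in $\operatorname{Ball}(z,8R)$. Thus (2) gives $|N_y|\le G$.

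**A random partition.** For $z\in N$, draw independent exponential variables $E_z$ of rate $\lambda=(\ln G)/R$, and put $\xi_z=\min(E_z,R)$. Send each $x\in Y_R$ to a pivot maximizing $\xi_z-\operatorname{dist}(x,z)$. Some pivot is within $2R$ of $x$, so the chosen one is within $3R$.

Call $z\in N_y$ a *contender* for $y$ if $\xi_z-\operatorname{dist}(y,z)$ is within $4\rho$ of the maximum over $N$. By the triangle inequality, the pivot of every cell that meets $\operatorname{Ball}(y,2\rho)$ is a contender.

Fix $z\in N_y$, condition on the other shifts, and put
$$\tau=\operatorname{dist}(y,z)+\max_{z'\ne z}\big(\xi_{z'}-\operatorname{dist}(y,z')\big).$$
Then $z$ is a contender exactly when $\xi_z\ge\tau-4\rho$. There are two cases.

- If $\tau<R$, this has probability at most $e^{4\lambda\rho}\Pr[\xi_z>\tau]$. The latter event says that $z$ is the unique maximizer for $y$.
- If $\tau\ge R$, it has probability at most $e^{-\lambda(R-4\rho)}=e^{4\lambda\rho}/G$.

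Summing over $N_y$, the expected number of contenders is at most $2e^{4\lambda\rho}=2G^{4/\gamma}$.

**Removing the randomness.** Call $y$ *good* if it has at most $4G^{4/\gamma}$ contenders. Each point is good with probability at least $1/2$. Fix shifts for which at least half of the remaining points are good, and output the cells restricted to those points. Repeat with the same $N$. At most $\lfloor\log n\rfloor+1$ rounds exhaust $Y_R$, and each creates at most $|A|$ cells.

Suppose a cell from one round contains a point $y$ within $\rho$ of $u$. Then $y$ is good, and every cell of that round within $\rho$ of $u$ meets $\operatorname{Ball}(y,2\rho)$. There are at most $4G^{4/\gamma}$ such cells. Summing over rounds and scales proves Item 2. ∎

### 4.2 Description of the Algorithm

Put $L=\lfloor\log(2k)\rfloor+1$ and $D=4KL$. A point of $X\cap S$ is assigned to itself, and the other points are partitioned into cells.

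A center is *eligible* for a cell $C$ if it is within $9R_C$ of $z_C$. Each cell is assigned to one eligible center, its *host*, and each center hosts at most $2D$ cells. For a family $F$ of cells, let $N(F)$ be the set of centers eligible for at least one of them.

We keep a *log* of at most $2k$ anchors. The binary expansion of its length divides it into consecutive *blocks*, whose lengths are decreasing powers of two. Every cell belongs to a block.

**Invariant 4.2.** *Every point $x$ of a cell $C$ satisfies $\operatorname{dist}(x,S)\ge R_C/\gamma$. Moreover, $x$ is covered by an anchor in the block of $C$ or in a later block.*

**The Subroutine Absorb$(Z,A')$.** The input is a nonempty list $A'$ of anchors and a set $Z$ of points that belong to no cell, each covered by an anchor of $A'$.

1. Append $A'$ to the log. If its length now exceeds $2k$, *restart*: replace the log by a list of $S$, and regard all blocks as new.
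2. Destroy the cells of the old blocks that no longer exist, and add their points to $Z$.
3. Give each point of $Z\setminus S$ to a new block containing an anchor that covers it. Apply Lemma 4.1 to each new block.

We handle an update at location $u$ in three steps.

**Step 1: Extracting the affected points.** Start with $Z=\emptyset$.

- If a point is inserted, put it in $Z$. If a point is deleted, remove it from its cell, if any.
- If a center is inserted, move to $Z$ every point $x$ of a cell $C$ with $\operatorname{dist}(x,u)<R_C/\gamma$.
- If a center is deleted, destroy all cells with no eligible center and put their points in $Z$. Also put $u$ in $Z$ if $u\in X$.

Discard empty cells and call Absorb$(Z,\{u\})$.

**Step 2: Rebuilding crowded families.** While some nonempty family $F$ of cells has $|N(F)|\le|F|/D$, destroy its cells and call Absorb$(\bigcup F,N(F))$.

**Step 3: Finding hosts.** Place every cell that has no host using Lemma 2.1, with the eligible centers as lists and $\kappa=2D$. Step 2 ensures the hypothesis of that lemma.

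### 4.3 Analysis

**Claim 4.3.** *Every call to Absorb is valid, and Invariant 4.2 is preserved.*

*Proof.* We first check that $u$ covers the points extracted in Step 1. This is immediate for a point at $u$. After a center insertion, the invariant implies that $u$ is the nearest center of every extracted point. After a center deletion, a cell $C$ with no eligible center must have had host $u$. Its points satisfy $\operatorname{dist}(x,u)\le12R_C$ and $\operatorname{dist}(x,S)>6R_C$.

After Step 1, every cell has an eligible center. For newly created cells, this follows from Lemma 4.1(1), so it stays true during Step 2. Now consider $x\in C\in F$. If a nearest center of $x$ is eligible for $C$, that center covers $x$. Otherwise $\operatorname{dist}(x,S)>6R_C$, and any center eligible for $C$ covers $x$.

An update can make an anchor stop covering $x$ only by decreasing $\operatorname{dist}(x,S)$. In that case $u$, which is appended to the log, covers $x$. The new blocks always form a suffix of the log, and without a restart this suffix contains all the blocks that disappear. Each point to be repartitioned therefore has a covering anchor in a new block. After a restart, the list of $S$ covers every point.

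Finally, Step 1 and Lemma 4.1(1) ensure $\operatorname{dist}(x,S)\ge R_C/\gamma$. ∎

**Claim 4.4.** *At most $DT$ cells are created in $T$ updates, and Step 2 terminates.*

*Proof.* Let $a$ be the number of anchors passed to Absorb so far. More than $k$ are passed before the first restart and between consecutive restarts. So at most $2a$ log entries are ever created.

Whenever the block of an entry changes, its length increases. Each entry thus takes part in at most $L$ applications of Lemma 4.1, and at most $2aKL=aD/2$ cells are created.

Step 2 passes at most one anchor for every $D$ cells that it destroys. Hence $a\le T+a/2$, which gives $a\le2T$. Every iteration of Step 2 increases $a$, so the loop terminates. ∎

*Proof of Theorem 1.1(2).* A point $x\in C$ is at distance at most $12R_C\le12\gamma\operatorname{dist}(x,S)\le c\operatorname{dist}(x,S)$ from its host.

There are at most $L$ blocks, and cells only shrink after their creation. By Lemma 4.1(2), a center insertion extracts points from at most $4KLG^{4/\gamma}$ cells. Point deletions and self-assignments alter $O(1)$ clusters per update. Destroying cells alters at most $DT$ clusters in total.

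A deleted center leaves at most $2D$ cells without a host. There are therefore at most $3DT$ placements, each altering $O(\log n)$ clusters. The amortized cluster recourse is
$$O\big(KL(G^{4/\gamma}+\log n)\big).$$
Since $G^{4/\gamma}=(2k)^{4/(J\gamma)}$ and $J\gamma=\Theta(c\log c)$, the theorem follows. ∎

## 5 Exact Cluster Sizes with Polylogarithmic Recourse

**Roadmap.** We reduce to one distance scale, describe the structure in Section 5.1, handle updates in Section 5.2, and count the changes in Section 5.3.

Keep a nearest center $\nu(x)$ for each point. Change it only when that center is deleted or a strictly closer one is inserted. A point of $X\cap S$ contributes one to its own entry of $w$, at a cost of at most one change per update.

Put $\eta=\delta/7$. Divide the other points into $O(\delta^{-1}\log\Delta)$ *layers*
$$\{x:r/(1+\eta)<\operatorname{dist}(x,S)\le r\},$$
where $r$ ranges over the powers of $1+\eta$. We maintain a vector for each layer and report the sum. From now on, fix a layer and its radius $r$.

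Consider an update at $u$. Call a point *affected* if it is inserted, is deleted, or changes its value of $\nu$. Let $Z^-$ and $Z^+$ be the sets of affected points in the layer before and after the update, respectively. Then
$$Z^-\cup Z^+\subseteq\operatorname{Ball}(u,r).\tag{3}$$
This is clear for point updates. For a center update and an affected $x$, the distance $\operatorname{dist}(x,u)$ is the smaller of the old and new values of $\operatorname{dist}(x,S)$. We process the update by removing $Z^-$ and adding $Z^+$.

### 5.1 Data Structure Description

**Packets.** The layer is partitioned into nonempty *packets*. A packet $P$ has a fixed anchor $a_P$ with $P\subseteq\operatorname{Ball}(a_P,r)$, and it has *rank* $\lfloor\log|P|\rfloor$. It also has a *host*, which is a center within $2r$ of $a_P$. Each center hosts at most four packets.

**Tokens.** A *token* $Q$ has a fixed anchor $a_Q$ and a fixed rank $j$. It has edges, with positive integer weights $f(Q,P)$, to some packets. Its *amount* $f(Q)=\sum_Pf(Q,P)$ is at most $2^j$. These edges form the bipartite *debt graph*.

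Each token also has a *holder*, which is a packet that need not be adjacent to it. The holder and all neighbors of $Q$ have rank $j$ and anchors within $2r$ of $a_Q$. A packet holds at most one token.

**Output.** The *value* of a packet is
$$v(P)=|P|+\sum_Q f(Q,P)-\sum_{Q\text{ held by }P}f(Q).$$
The layer contributes to $w(s)$ the total value of the packets hosted by $s$.

**Claim 5.1.** *These contributions are the cluster sizes of a $(7+\delta)$-assignment of the layer.*

*Proof.* Let $Q$ be a token of rank $j$ with holder $H$. Since $|H|\ge2^j\ge f(Q)$, we can choose disjoint subsets of $H$, one of size $f(Q,P)$ for each neighbor $P$ of $Q$. Assign that subset to the host of $P$. Assign every point not chosen by any token to the host of its own packet. The resulting sizes are the reported ones.

A chosen point reaches its center through $a_H$, $a_Q$ and $a_P$, over a distance of at most $r+2r+2r+2r=7r$. Every other point travels at most $3r$. Finally, $7r\le(7+\delta)\operatorname{dist}(x,S)$ throughout the layer. ∎

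### 5.2 Handling an Update

To *close* a packet, delete all its edges and release the token it holds, if any. We call the deleted edges *settled*.

To *cancel a cycle* of the debt graph, alternately increase and decrease its edge weights by a common amount until one becomes zero. Then delete the zero edges. This preserves the total weight at every vertex, so no value changes. It creates no edge.

**Step 1: Removing $Z^-$.** First consider each packet that would become empty or drop in rank. Close it and remove its points of $Z^-$. Then discard it or give it its new rank.

Every other packet $P$ meeting $Z^-$ keeps its rank $j$ and loses $\ell_P<2^j$ points. For each $j$, divide these packets into groups with total loss at most $2^j$, such that all but at most one group have total loss greater than $2^{j-1}$. Such groups are obtained from singletons by repeatedly merging two groups of loss at most $2^{j-1}$ each.

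Process the groups one at a time. Remove the lost points, and create a token $Q$ of rank $j$ and anchor $u$, with $f(Q,P)=\ell_P$ for each packet $P$ of the group. By (3), the anchors of these packets are within $2r$ of $u$. Then cancel cycles until the debt graph is a forest. Processing a group changes no value.

**Step 2: Adding $Z^+$.** If $Z^+$ is nonempty, make it a packet with anchor $u$.

**Step 3: Repacking.** For a family $F$ of packets, write $\nu(F)=\{\nu(x):x\in\bigcup F\}$. While some family has $|\nu(F)|<|F|/2$, close and discard its packets. Replace them by one packet for each $s\in\nu(F)$, with anchor $s$, consisting of their points with $\nu(x)=s$.

**Step 4: Finding holders.** Delete every token of degree at most two. Since the debt graph is a forest, any nonempty set $F$ of remaining tokens, with neighborhood $N(F)$, satisfies
$$3|F|\le|F|+|N(F)|-1.$$
In particular, at most $n/2$ tokens remain. Give every token without a holder one by Lemma 2.1, with neighbors as lists and $\kappa=1$.

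**Step 5: Finding hosts.** Give every packet $P$ without a host one by Lemma 2.1, with list $\{\nu(x):x\in P\}$ and $\kappa=4$. Step 3 ensures the hypothesis. Every center on the list is within $2r$ of $a_P$.

A packet is closed before its rank changes, and token amounts never increase. So all requirements of Section 5.1 hold after the update.

### 5.3 Recourse Analysis

**Claim 5.2.** *In $T$ updates, at most $2T$ packets are created. There are $O(T\log n)$ closings and token creations.*

*Proof.* Step 2 creates at most $T$ packets. Step 3 creates fewer than half as many packets as it destroys. Thus the total number $p$ created satisfies $p\le T+p/2$.

Packets only shrink, so each is closed at most $1+\log n$ times. While a packet stays at rank $j$, it loses fewer than $2^j$ points in total. Hence the sum of $\ell_P/2^j$ over all losses recorded in tokens is at most $2T(1+\log n)$. Apart from one token per rank and update, every token accounts for more than $1/2$ of this sum. ∎

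Although tokens are few, they may be created with very many edges. The next claim shows that cycle canceling leaves few of those edges to be settled.

**Claim 5.3.** *The total number of settled edges is $O(T\log^2 n)$.*

*Proof.* List all token creations and closings chronologically, and call them *events*. A creation includes the cycle canceling that follows it. By Claim 5.2, there are $M=O(T\log n)$ events.

Define a graph on the events. For each settled edge, join the creation of its token to the closing that settled it. No edge is added to an existing token, so the settled edge is present in the debt graph throughout the interval between these two events.

Fix a gap between consecutive events. All edges spanning this gap are present in the debt graph at that time. Two of them share a token exactly when they share a creation event. They share a packet exactly when they share a closing event, because a closing deletes all edges of its packet. Thus *the edges spanning any gap form a forest on the events*.

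This forest has at most $3n$ edges. Indeed, there are at most $n$ packets, at most $n/2$ tokens from earlier updates, and at most $n$ tokens from the current update.

Cut the event list into runs of $n$ events, the last possibly shorter. There are at most $M/n$ cuts, so at most $3M$ edges span a cut. Within a run of $m$ events, fewer than $m$ edges span the middle gap, since they form a forest. Recursing on the two halves bounds the number of edges inside the run by $m\lceil\log m\rceil$. The total is $O(M\log n)$. ∎

*Proof of Theorem 1.3.* An entry of the layer's vector changes only when a packet is created, is discarded, changes value, or changes host. Each such change affects at most two entries. We count these changes.

- At most $2T$ packets are created or discarded.
- A closing, with the accompanying removal of points, changes the value of the closed packet and of at most one holder per settled edge.
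- Deleting a token in Step 4 changes at most three values.
- A holder is sought only after a token creation or a closing. Each search changes $O(\log n)$ values.
- A host is sought only for a new packet, or for one of the at most four packets of a deleted center. Each search changes $O(\log n)$ hosts.

By Claims 5.2 and 5.3, the total is $O(T\log^2 n)$ per layer. Summing over the layers and applying Claim 5.1 proves the theorem. ∎

**Remark 5.4.** The ratio in Theorem 1.3 cannot be below $2$. Take a tree in which $s_0$ is joined to points $x_1,\dots,x_{k-1}$ by edges of length $1$, and each $x_i$ is joined to a center $s_i$ by an edge of length $2$. For $c<2$, the $c$-assignment is unique both with and without a center at $s_0$. Inserting or deleting that center changes $k$ sizes. We leave open where in $[2,7]$ polylogarithmic recourse becomes possible.

## 6 An Efficient Structure in Euclidean Spaces

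**Roadmap.** We prove Theorem 1.2(2) by constructing random nested partitions and storing the assignment as a shallow forest on their parts. Constants in running times may depend on $\epsilon$.

### 6.1 Nested Partitions

Put $\Gamma=\lceil90/\epsilon\rceil$. By a theorem of Rogers [Rog59], for every sufficiently large $b$ there is a lattice covering of $\mathbb R^b$ by unit balls with density at most $b^2$. Fix such a lattice with $b\ge\Gamma^2$. Its Voronoi cell $V$ lies in the unit ball $B$, and $\operatorname{vol}(B)\le b^2\operatorname{vol}(V)$.

Pad the dimension so that $d=mb$, which costs a constant factor in time. Tile $\mathbb R^d$ by the product of $m$ copies of the Voronoi tiling, shifted independently and uniformly. Every tile has diameter at most $2\sqrt m$.

**Lemma 6.1 (Nearby Tiles).** *For $t>0$, the expected number of tiles within distance $t\sqrt m$ of a fixed point is at most $\exp\big(d(t+6t^{1/6}/\Gamma)\big)$.*

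*Proof.* In one factor, the expected number of Voronoi cells within distance $u$ is $g(u)=\operatorname{vol}(V+uB)/\operatorname{vol}(V)$. Steiner's formula and the monotonicity of mixed volumes give
$$\operatorname{vol}(V+uB)-\operatorname{vol}(V)\le\big((1+u)^b-1\big)\operatorname{vol}(B).$$
Hence $g(u)\le1+b^2(e^{bu}-1)$. Write $u_C$ for the distance to a cell $C$. For every $\alpha>0$,
$$\mathbb E\sum_C e^{-(b+\alpha)u_C}=\int_0^\infty(b+\alpha)e^{-(b+\alpha)u}g(u)\,du\le1+\frac{b^3}{\alpha}.$$

If a tile is within distance $t\sqrt m$, the distances in its $m$ factors sum to at most $mt$. By independence, the expected number of such tiles is at most
$$e^{(b+\alpha)mt}(1+b^3/\alpha)^m.$$
Use $\ln(1+y)\le5y^{1/5}$ and take $\alpha=b^{1/2}t^{-5/6}$. The logarithm of the bound is then at most $m(bt+6\sqrt b\,t^{1/6})$. Since $\sqrt b\ge\Gamma$, the lemma follows. ∎

Choose integers $i_0<i_1$ with $(1+4\Gamma)2^{i_0}<1$ and $2^{i_1}\ge\Delta\sqrt d$, such that the number of levels $\ell=i_1-i_0+1$ is $O(\log(\Gamma d\Delta))$. A *hierarchy* has an independent tiling for each level $j$, scaled by $\Gamma2^{j+1}/\sqrt m$. Its level-$j$ tiles thus have diameter at most $4\Gamma2^j$.

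A *level-$i$ node* is a tuple with one tile from each level $j\ge i$. Its parent is obtained by dropping the level-$i$ tile. With fixed tie-breaking, the tiles containing a point determine a chain of nodes, one at each level.

Let $\mathcal N_i(x,\rho)$ be the set of level-$i$ nodes all of whose tiles are within distance $\rho$ of $x$. Apply Lemma 6.1 at level $i+q$ with $t=2^{-q}/\Gamma$. By independence,
$$\mathbb E|\mathcal N_i(x,2^{i+1})|\le\exp\Big(\frac d\Gamma\sum_{q\ge0}\big(2^{-q}+6\cdot2^{-q/6}\big)\Big)\le e^{57d/\Gamma}\le2^{\epsilon d}.$$

Put $\Lambda=2\ell\cdot2^{\epsilon d}$. A hierarchy is *good* for $x$ if $|\mathcal N_i(x,2^{i+1})|\le\Lambda$ at every level. By Markov's inequality and a union bound, this has probability at least $1/2$.

Following the coloring argument of [BCF+25], sample $O(d\log\Delta)$ independent hierarchies. With probability $1-1/\operatorname{poly}(\Delta^d)$, every grid point has a good one. Everything below is deterministic given this event, so the adversary may be adaptive.

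**Efficiency.** In time $\Lambda\operatorname{poly}(d\log\Delta)$, we can list $\mathcal N_i(x,\rho)$ or detect that it has more than $\Lambda$ elements. Choose the Voronoi cells factor by factor in a depth-first search, keeping track of the remaining squared-distance budget of each level. Every feasible partial choice extends to a node, by using the cells that contain $x$.

Within one factor, the cells meeting a ball form a connected set in the touching graph of the tiling. This graph has constant degree, and each distance test takes constant time. These cells can therefore be listed incrementally by a graph search.

### 6.2 Maintaining the Assignment

Store each point in the first hierarchy that is good for it. In every hierarchy and at every level $i$, a center $s$ *marks* the nodes of $\mathcal N_i(s,2^i)$, provided there are at most $\Lambda$ of them.

Define a forest as follows.

- A point is linked to its level-$i_0$ node.
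- A marked node is linked to one of the centers marking it. This link changes only when that center is deleted.
- An unmarked node is linked to its parent, if it has one.

We store only the nodes that are marked or lie on the chain of a stored point. Let $\sigma(x)$ be the root reached from $x$.

*Proof of Theorem 1.2(2).* Let $s$ be a nearest center of $x$, and let $i\ge i_0$ be least with $\operatorname{dist}(x,s)\le2^i$. In the hierarchy storing $x$, we have
$$\mathcal N_i(s,2^i)\subseteq\mathcal N_i(x,2^{i+1}).$$
So $s$ marks this set, which includes the level-$i$ node of $x$. The lowest marked node on the chain of $x$ therefore has level at most $i$. Hence $\sigma(x)$ is a center, and
$$\operatorname{dist}(x,\sigma(x))\le(1+4\Gamma)2^i.$$
If $x\in S$, the right side is less than one, so $\sigma(x)=x$. Otherwise, it is at most $2(1+4\Gamma)\operatorname{dist}(x,S)$. The ratio is thus $O(1/\epsilon)$.

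An update changes at most $\Lambda\operatorname{poly}(d\log\Delta)$ marks and links, and they can be found within the same time bound. At each vertex of the forest, store the total weight below it. The forest has depth at most $\ell+1$, so a link change requires updating $O(\ell)$ totals. The totals at the centers are the cluster weights. The worst-case update time is $2^{\epsilon d}\operatorname{poly}(d\log\Delta)$. ∎

Storing the weighted sums of $x$ and of $\|x\|^2$ in the same way also maintains the centroid and the exact squared-distance cost of every cluster of $\sigma$.
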